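# Smooth Losses against Dynamic Strategies in Gradually Evolving Worlds: The Optimal Regret in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We consider online convex optimization with $L$-smooth losses in $\mathbb R^N$, where the player sees only the gradient at the point it plays. The losses have squared gradient deviation at most $D$, and the offline strategies have path length at most $S$, with $S\ge1$. For linear losses the optimal regret is $\Theta(\sqrt{DS})$, whereas the best known bounds for smooth losses contain an extra term linear in $S$. We show that over long horizons the optimal regret is $\tau^{3/2}\sqrt{DS}$, up to a factor $O(\log^3\kappa)$, where $\kappa=2+L^2S/D$ and $\tau$ is the median of $\kappa^{1/7}$, $N$ and $\kappa^{1/5}$. In any fixed dimension this rate is $\sqrt{DS}+L^{3/7}D^{2/7}S^{5/7}$. Thus the rate for linear losses fails even on an interval. We also show that in fixed dimension a second gradient per round restores it, up to logarithmic factors.*

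**Keywords:** Online convex optimization; Dynamic regret; Deviation; Cutting planes; Lower bound

## 1. Introduction

In online convex optimization, a player repeatedly picks a point from a convex set, pays the value of an unknown convex function there, and observes the gradient at that point. When the environment drifts, it is natural to compare the player with an offline algorithm that may also move. Two quantities then govern the problem: the deviation $D$ of the losses and the path length $S$ of the offline strategies.

Lee, Chiang and Wu [11] showed that for linear losses the optimal regret is $\Theta(\sqrt{D(1+S)})$. For smooth convex losses, Zhao, Zhang, Zhang and Zhou [21] obtained $O(\sqrt{(1+D+S)(1+S)})$, treating the smoothness and gradient bounds as constants. The recent method of Yu and Zhao [19] has the same rate. These results agree when $D\ge S$. When the world evolves more gradually, they are far apart: for $D=1$, one is of order $\sqrt S$ and the other of order $S$.

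The difficulty is that one gradient reveals a linear function completely, but says little about a convex function far from the current point. To find out whether another region has become attractive, the player has to play there and pay the loss.

**Contributions.** We determine the optimal regret, up to logarithmic factors, in every dimension $N$. For $L$-smooth losses and $S\ge1$, let

$$\kappa=2+\frac{L^2S}{D},\qquad \tau=\max\left\{\kappa^{1/7},\ \min\{N,\kappa^{1/5}\}\right\}. \tag{1}$$

We give a randomized algorithm with regret $O(\tau^{3/2}\sqrt{DS}\log^3\kappa)$ for every horizon $T$ (Theorem 3.1). We also show that every randomized algorithm has regret $\Omega(\tau^{3/2}\sqrt{DS})$ once $T\ge25S\kappa$ (Theorem 4.1). All hidden constants are absolute. Table 1 displays the three regimes.

Table 1. Regret for $L=1$ and $1\le D\le S$. A tilde hides powers of $\log\kappa$.

| Dimension | Previous bound [21, 19] | Optimal regret |
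|---|---|---|
| $N\le\kappa^{1/7}$ | $O(S)$ | $\tilde\Theta(D^{2/7}S^{5/7})$ |
| $\kappa^{1/7}\le N\le\kappa^{1/5}$ | $O(S)$ | $\tilde\Theta(N^{3/2}\sqrt{DS})$ |
| $N\ge\kappa^{1/5}$ | $O(S)$ | $\Theta(D^{1/5}S^{4/5})$ |

One can view $\tau$ as the player's reaction time. A slope $\lambda$ that is raised and lowered over $\tau$ rounds uses deviation about $\lambda^2/\tau$ and causes regret about $\lambda\tau$. Repeating this $S$ times gives $\tau^{3/2}\sqrt{DS}$.

The first two regimes are our main subject. They require a cutting-plane method whose queries are both few and cheap to play. The third follows by placing a standard accelerated method inside the same reduction. We also show that with one additional gradient per round, the regret is $\tilde O(N^{3/2}\sqrt{DS})$. The one-gradient and multi-gradient models, which have the same upper bound in [21], are therefore polynomially separated already for $N=1$.

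As in [11], our algorithm is tuned using $D$ and $S$. It also uses $L$, but not $T$. The guarantee is in expectation against an oblivious adversary. We do not analyze running time, nor determine the optimal regret for $T<25S\kappa$.

**Related Work.** Regret in terms of path length was introduced by Zinkevich [23], and Zhang, Lu and Zhou [20] attained the optimal worst-case rate without knowing $S$. Deviation bounds are due to Chiang et al. [5]. The two notions were also combined in [7], and recent extensions cover unbounded domains [22] and interval regret [18]. Accelerated methods for the per-round tracking error of drifting objectives are studied in [13, 8].

We borrow several ideas. Our outer loop combines the update of [5, 11] with inexact proximal steps [16], accuracy certificates [14], and sampling at random rounds of a block [1]. Cutting planes were coupled with averaging or line search in [10, 4], and Gaussian-weighted centroids were used to chase nested convex bodies in [3]. Our one-dimensional lower bound exploits an asymmetry between overshooting and undershooting, reminiscent of posted-price auctions [9]. The other lower bound smooths a maximum of shifted affine functions, as in [6].

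## 2. Preliminary

We write $\|\cdot\|$ for the Euclidean norm, $x(j)$ for the $j$'th coordinate of $x$, and $\log$ for $\log_2$. As in [11], the feasible set $X$ is the unit ball of $\mathbb R^N$, and $\Pi_X$ is the projection onto it.

The losses $f^1,\dots,f^T:\mathbb R^N\to\mathbb R$ are convex and $L$-smooth, meaning that their gradients are $L$-Lipschitz. They are fixed before the game. In round $t$ the player chooses $x^t\in X$, suffers $f^t(x^t)$, and observes $\nabla f^t(x^t)$.

**Definition 2.1.** *Let $f^0=0$ and $\delta_t=\max_{x\in X}\|\nabla f^t(x)-\nabla f^{t-1}(x)\|$. The $(D,S)$-regret of an algorithm is the supremum of*

$$\mathbb E\sum_{t=1}^T\left(f^t(x^t)-f^t(\pi^t)\right)$$

*over losses with $\sum_{t=1}^T\delta_t^2\le D$ and strategies $\pi^t\in X$ with $\sum_{t<T}\|\pi^t-\pi^{t+1}\|\le S$.*

We assume $D>0$ and $S\ge1$. If gradients are bounded by 1, including $\delta_1$ adds at most 1 to the deviation. We use three known facts.

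**Fact 1.** [11, Lemma 3.1] *If $\mu>0$, $v=\Pi_X(y-g/\mu)$ and $u\in X$, then*

$$\langle g,v-u\rangle\le\frac\mu2\left(\|u-y\|^2-\|u-v\|^2-\|v-y\|^2\right).$$

**Fact 2.** [15, Chapter 2] *Let $F$ be $\mu$-strongly convex and $q\mu$-smooth on $\mathbb R^N$, let $p$ minimize $F$ over $X$, and let $\Delta(x)=F(x)-F(p)$. For $x\in X$,*

$$\frac\mu2\|x-p\|^2\le\Delta(x),\qquad 0\le\langle\nabla F(p),x-p\rangle\le\Delta(x),\qquad \|\nabla F(x)-\nabla F(p)\|^2\le2q\mu\Delta(x).$$

**Fact 3.** *Let $|\cdot|$ be an inner-product norm with dual $|\cdot|_*$. Let $u$ have density proportional to $\exp(-\frac N2|u-x_0|^2)$ on a convex body, and let $c=\mathbb Eu$. For every vector $G$ and every $\gamma\ge0$,*

$$\Pr\left[\langle G,c-u\rangle>\gamma|G|_*\right]\le\min\left\{1-1/e,\ e^{-N\gamma^2/2}\right\}.$$

The first bound is Grünbaum's inequality for log-concave densities [12]. For the second, the Brascamp–Lieb inequality [2] bounds the variance of $\langle G,u\rangle$ by $|G|_*^2/N$ under every exponential tilt, and the Chernoff bound applies.

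## 3. Regret Upper Bound

Our algorithm repeatedly solves the following *local problem*. There is an unknown function $F$ as in Fact 2, with $\mu>0$ and $q\ge2$ known, and a starting point $x_0\in X$. A query $x_i\in X$ returns an arbitrary vector $G_i$ with $\|G_i-\nabla F(x_i)\|\le\varepsilon$, where $\varepsilon$ is unknown. Let

$$\Gamma=\Delta(x_0),\qquad \xi=\varepsilon^2/\mu,\qquad \psi_i(u)=\langle G_i,x_i-u\rangle-\frac\mu4\|u-x_i\|^2 .$$

The *residual* of the queries is $\rho=\max_{u\in X}\Psi(u)$, where $\Psi=\min_i\psi_i$. It can be computed from the answers. By the minimax theorem, there is a probability vector $\omega$ with $\sum_i\omega_i\psi_i\le\rho$ on $X$.

Strong convexity and the inequality $\varepsilon r\le\mu r^2/4+\xi$ give

$$F(x_i)-F(u)-\xi\ \le\ \psi_i(u)\ \le\ \langle\nabla F(x_i),x_i-u\rangle+\xi. \tag{2}$$

Let $u^*$ maximize $\Psi$ over $X$. By (2) and the $\mu/2$-strong concavity of $\Psi$,

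$$\Psi(p)\ge-\xi,\qquad \frac\mu4\|u^*-p\|^2\le\rho+\xi. \tag{3}$$

**Definition 3.1.** *A solver has cost $n$ if, on every local problem, it makes between 1 and $n$ queries and guarantees*

$$\sum_i\Delta(x_i)\le n(\Gamma+\xi),\qquad \rho\le\Gamma/100+c_0\xi,\qquad\text{where } c_0=10^6.$$

The first condition matters because every query will be played. Algorithm 1 divides the rounds into blocks of length $W\ge30n$. It enters block $k$ with a *certificate*, which is a list of at most $n$ points $x_{k,i}$, gradients $g_{k,i}$ previously observed there, and weights $\omega_{k,i}$. It replays these points at random times, so that its update is unbiased despite the unequal weights.

---

**Algorithm 1** Blocked-GP

1: Let $y_1=a_1=0$. The first certificate is the point $0$, with gradient $0$ and weight $1$.

2: In block $k\ge1$:

- 2a: Let $\bar x_k=\sum_i\omega_{k,i}x_{k,i}$ and $a_{k+1}=\Pi_X(y_k-\frac1\mu\sum_i\omega_{k,i}g_{k,i})$.
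- 2b: Assign the points $x_{k,i}$ to distinct rounds of the block uniformly at random. Play each in its round, and call the observed gradient $\hat g_{k,i}$.
- 2c: In the other rounds, run the solver from $\bar x_k$. Play each query $x$ and answer it with $\nabla f^t(x)+\mu(x-a_{k+1})$. After the solver stops, play $\bar x_k$.
- 2d: Let $y_{k+1}=\Pi_X(y_k-\frac1\mu\sum_i\omega_{k,i}\hat g_{k,i})$. The next certificate consists of the solver's queries, the loss gradients observed there, and weights with $\sum_i\omega_i\psi_i\le\rho$ on $X$.

---

**Theorem 3.1.** *With a suitable solver and parameters, the $(D,S)$-regret of* Blocked-GP *is $O(\tau^{3/2}\sqrt{DS}\log^3\kappa)$ for every $T$. A regret of $O(\kappa^{3/10}\sqrt{DS})$ can also be achieved in every dimension.*

*Proof.* We rely on three lemmas, proved in Subsections 3.1–3.3.

**Lemma 3.1.** *If the solver has cost $n$ for $q=2+L/\mu$, and $W\ge30n$, then the $(D,S)$-regret of* Blocked-GP *is $O(W\mu S+W^2D/\mu)$.*

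**Lemma 3.2.** *There is a solver of cost $O((N+q^{1/3})\log^2q)$.*

**Lemma 3.3.** *There is a solver of cost $O(\sqrt q)$.*

Choose $\mu=\sqrt{WD/S}$. Then $q\le2+\sqrt{\kappa/W}$, and Lemma 3.1 gives regret $O(W^{3/2}\sqrt{DS})$ provided that $W\ge30n$. Let $C$ be a sufficiently large constant.

For $W=\lceil C\kappa^{1/5}\rceil$ we have $q\le2+\kappa^{2/5}$, so Lemma 3.3 meets the requirement. This proves the second claim, and also the first when $N\ge\kappa^{1/5}$.

Otherwise $\tau=\max\{N,\kappa^{1/7}\}$, and we take $W=\lceil C\tau\log^2\kappa\rceil$. Then $q\le2+\kappa^{3/7}$, so Lemma 3.2 meets the requirement. □

### 3.1. Proof of Lemma 3.1

Complete the last block by repeating $f^T$, with the offline algorithm playing a minimizer of $f^T$ over $X$. This does not decrease the regret, and the path length remains at most $3S$.

Let $h_k$ be the average loss function of block $k$. Let $\varepsilon_k$ be the sum of $\delta_t$ over blocks $k-1$ and $k$, and let $\xi_k=\varepsilon_k^2/\mu$. The gradients of the losses in these two blocks, and of their averages, differ by at most $\varepsilon_k$ on $X$. By Cauchy–Schwarz,

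$$\Xi:=\sum_k\xi_k\le4WD/\mu .$$

Step 2c is a local problem for $F_k=h_k+\frac\mu2\|\cdot-a_{k+1}\|^2$ with error $\varepsilon_k$. Denote its suboptimality function by $\Delta_k$, and let $\Gamma_k=\Delta_k(\bar x_k)$. For $k=0$, set $h_0=0$ and $\varepsilon_0=\Gamma_0=0$. Define

$$b_k=\frac\mu2\|\bar x_k-y_k\|^2,\qquad \sigma_k=\frac{\Gamma_{k-1}}{100}+(c_0+2)\xi_{k-1}+2\xi_k .$$

*The certificate inequality.* We drop the index $k$ from the certificate. Take any vectors $g_i'$ with $\|g_i'-g_i\|\le\varepsilon_k$, and let $v=\Pi_X(y_k-\frac1\mu\sum_i\omega_ig_i')$. We claim that for all $u\in X$,

$$\sum_i\omega_i\langle g_i',x_i-u\rangle\le\sigma_k-b_k+\frac\mu2\left(\|u-y_k\|^2-\|u-v\|^2\right). \tag{4}$$

The certificate, including the initial one, satisfies

$$\sum_i\omega_i\left(\langle g_i+\mu(x_i-a_k),x_i-v\rangle-\frac\mu4\|x_i-v\|^2\right)\le\frac{\Gamma_{k-1}}{100}+c_0\xi_{k-1}.$$

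Projections are nonexpansive, so $\mu\|a_k-y_k\|\le\varepsilon_{k-1}$. Replacing $g_i,a_k$ by $g_i',y_k$ therefore increases the $i$'th inner product by at most $\frac\mu4\|x_i-v\|^2+2\xi_k+2\xi_{k-1}$. Now use

$$2\langle x_i-y_k,x_i-v\rangle=\|x_i-y_k\|^2+\|x_i-v\|^2-\|v-y_k\|^2$$

and Jensen's inequality to get $\sum_i\omega_i\langle g_i',x_i-v\rangle\le\sigma_k-b_k+\frac\mu2\|v-y_k\|^2$. Adding Fact 1 proves (4).

*The starting gaps.* Apply (4) with $g_i'=\nabla h_k(x_i)$. Its left side is then at least $h_k(\bar x_k)-h_k(u)$. Taking $u=\bar x_k$ gives $\frac\mu2\|\bar x_k-v\|^2\le\sigma_k$. Since $\mu\|v-a_{k+1}\|\le\varepsilon_k$, we obtain

$$\frac\mu2\|\bar x_k-a_{k+1}\|^2\le2\sigma_k+\xi_k,\qquad \frac\mu2\|v-y_k\|^2\le2\sigma_k+2b_k. \tag{5}$$

For general $u$, the last term of (4) equals

$$\mu\langle u-v,v-y_k\rangle+\frac\mu2\|v-y_k\|^2\le\frac\mu2\|u-a_{k+1}\|^2+\frac{\xi_k}2+\frac{3\mu}2\|v-y_k\|^2 .$$

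With (5), this yields $F_k(\bar x_k)-F_k(u)\le5b_k+9\sigma_k+2\xi_k$, so the same bound holds for $\Gamma_k$. Summing over $k$ and rearranging,

$$\sum_k\Gamma_k\le6\sum_kb_k+O(\Xi),\qquad \sum_k\sigma_k\le0.06\sum_kb_k+O(\Xi). \tag{6}$$

*The regret.* Among the offline strategies of block $k$, let $u_k$ minimize $h_k$. We split the regret into three parts, where the inner sums run over block $k$:

$$\sum_k\sum_t\left(f^t(x^t)-f^t(\bar x_k)\right)+W\sum_k\left(h_k(\bar x_k)-h_k(u_k)\right)+\sum_k\sum_t\left(f^t(u_k)-f^t(\pi^t)\right).$$

For the first part, let $j\in\{k-1,k\}$ and $x\in X$. Fact 2 gives $\varepsilon_k\|x-\bar x_k\|\le\Delta_j(x)+\Delta_j(\bar x_k)+\xi_k$, and hence

$$f^t(x)-f^t(\bar x_k)\le h_j(x)-h_j(\bar x_k)+\varepsilon_k\|x-\bar x_k\|\le2\Delta_j(x)+\xi_k+\frac\mu2\|\bar x_k-a_{j+1}\|^2 .$$

For the points of Step 2b, take $j=k-1$. The last term is then at most $2b_k+\xi_{k-1}$. For the queries of Step 2c, take $j=k$ and use (5). By Definition 3.1 and (6), the first part is at most

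$$n\sum_k(4\Gamma_k+2b_k+2\sigma_k)+O(n\Xi)\le27n\sum_kb_k+O(n\Xi)\le0.9W\sum_kb_k+O(W\Xi).$$

For the second part, apply (4) with $g_i'=\hat g_{k,i}$ and $u=u_k$, so that $v=y_{k+1}$. Given the earlier blocks, $\hat g_{k,i}$ has mean $\nabla h_k(x_{k,i})$, and $u_k$ is not random. Thus the conditional mean of the left side is at least $h_k(\bar x_k)-h_k(u_k)$. Moreover,

$$\sum_k\left(\|u_k-y_k\|^2-\|u_k-y_{k+1}\|^2\right)\le1+4\sum_k\|u_k-u_{k+1}\|=O(S).$$

By (6), the second part has mean at most $-0.94W\,\mathbb E\sum_kb_k+O(W\Xi+W\mu S)$.

For the third part, let $S_k$ be the offline path length inside block $k$. Each term is at most $\varepsilon_k\|u_k-\pi^t\|\le\xi_k/2+\mu S_k$, so this part is $O(W\Xi+W\mu S)$.

The total coefficient of $\mathbb E\sum_kb_k$ is negative, and the lemma follows. □

### 3.2. Proof of Lemma 3.2

An ordinary cutting-plane method queries the center of a candidate set, which may be expensive to play. Algorithm 2 goes only a fraction $\alpha\le1/2$ of the way from a cheap point $w$ towards the center. The answer either justifies this step or cuts off the center.

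---

**Algorithm 2** Cautious-Cut

1: Query $x_0$ and let $\rho_0=\max_X\psi_0$. Stop if $\rho_0=0$. Otherwise let $\theta=\rho_0/(4000q)$ and $\Lambda=1+\ln(5000q)$.

2: Run the following stage.

- 2a: Let $R=50\sqrt{\theta/\mu}$, $\ Y=\{u\in X:\|u-x_0\|\le R,\ \langle G_0,x_0-u\rangle\ge0\}$, and $H=\max_{u\in Y}\langle G_0,x_0-u\rangle$.
- 2b: Define $|v|^2=\|v\|^2/R^2+\langle G_0,v\rangle^2/H^2$, and let $\nu$ have density $\exp(-\frac N2|u-x_0|^2)$. Set $Z=Y$ and $w=x_0$.
- 2c: While at most $2000/\alpha$ moves have been made in this stage and $\nu(Z)\ge e^{-N\Lambda}\nu(Y)$, let $c$ be the $\nu$-centroid of $Z$, query $x=(1-\alpha)w+\alpha c$, and receive $G$.
  - If $\langle G,c-w\rangle\le-\theta$, *move*: set $w=x$.
  - Otherwise, *cut*: replace $Z$ by $\{u\in Z:\langle G,x-u\rangle\ge\theta\}$.

3: Stop if the residual of all queries so far is at most $4\theta$. Otherwise double $\theta$ and return to Step 2.

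---

When $\rho_0>0$, we have $H>0$ and $Y$ has nonempty interior, so each stage is well defined. All of its points $w,c,x$ lie in $Y$, and $|u-x_0|^2\le2$ on $Y$. The residual never exceeds $\rho_0$, so there are $O(\log q)$ stages.

Let $B=\Gamma+\xi$. By Fact 2, every answer satisfies

$$\|G_i-\nabla F(p)\|\le\sqrt{3q\mu(\Delta(x_i)+\xi)}. \tag{7}$$

Consequently $\langle G_0,x_0-u\rangle\le\Gamma+\sqrt{3q\mu B}\,\|u-x_0\|$ on $X$, which implies

$$\rho_0\le4qB,\qquad H\le\Gamma+R\sqrt{3q\mu B}. \tag{8}$$

By convexity, every query in Step 2c satisfies

$$\Delta(x)\le\Delta(w)+\alpha\langle G,c-w\rangle+2\alpha\varepsilon R. \tag{9}$$

*The residual.* Let $\theta^*=\Gamma/1000+40000\xi$. We claim that any stage with $\theta\ge\theta^*$ is the last.

In such a stage $B\le1000\theta$ and $2\varepsilon R\le\theta/2$. By (9), each move decreases $\Delta(w)$ by at least $\alpha\theta/2$. There are thus at most $2000/\alpha$ moves, and the stage ends with $\nu(Z)<e^{-N\Lambda}\nu(Y)$.

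Suppose that $\rho>4\theta$ at that time, and let $u'=p+(4\theta/\rho)(u^*-p)$. By (3) and concavity, $\Psi(u')\ge3\theta$ and $\frac\mu4\|u'-p\|^2\le5\theta$. Hence

$$\|u'-x_0\|\le(\sqrt{20}+\sqrt{2000})\sqrt{\theta/\mu}\le R.$$

Also $\langle G_i,x_i-u'\rangle\ge3\theta$ for every query, so in particular $u'\in Y$. For a query of this stage and any $v\in Y$, (8) and smoothness give

$$|\langle G_i,v-u'\rangle|\le H+2R\|G_i-G_0\|\le H+2R(q\mu R+2\varepsilon)\le10^4q\theta .$$

Therefore the set $u'+(Y-u')/(5000q)$ survives every cut. The density of $\nu$ lies in $[e^{-N},1]$ on $Y$, so $\nu(Z)\ge e^{-N\Lambda}\nu(Y)$. This contradiction proves the claim.

The first stage has $\theta\le B/1000\le\theta^*$ by (8). Hence every stage has $\theta\le2\theta^*$, and the final residual is at most $8\theta^*\le\Gamma/100+c_0\xi$.

*The queries.* Fix any stage. Since $\theta=O(B)$, both $\mu R^2$ and $\varepsilon R$ are $O(B)$. There are $O(1/\alpha)$ moves, so (9) shows that $\Delta(w)=O(B)$ throughout. This also bounds $\Delta(x)$ for every query that causes a move.

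For a cut, let $\gamma=\max\{0,\langle G,c-x\rangle\}/|G|_*$, with $\gamma=0$ if $G=0$. Note that $\gamma\le|c-x|\le3$. We have $\langle G,c-x\rangle=(1-\alpha)\langle G,c-w\rangle>-\theta$. Thus every surviving point $u$ satisfies

$$\langle G,c-u\rangle\ge\langle G,c-x\rangle+\theta>\gamma|G|_* .$$

By Fact 3, the cut multiplies $\nu(Z)$ by at most $\min\{1-1/e,e^{-N\gamma^2/2}\}$. Before the last cut, $\nu(Z)\ge e^{-N\Lambda}\nu(Y)$. It follows that there are $O(N\Lambda)$ cuts, and that

$$\sum_{\text{cuts}}\gamma^2\le2\Lambda+9. \tag{10}$$

The Gaussian weight is what makes (10) independent of $N$.

By the definition of the norm, together with (7) and (8),

$$|G|_*\le H+R\|G-G_0\|=O\left(\sqrt{qB(B+\Delta(x))}\right).$$

Substituting $\langle G,c-w\rangle\le2\gamma|G|_*$ into (9) and solving for $\Delta(x)$ gives

$$\Delta(x)=O\left(B(1+\alpha^2\gamma^2q)\right).$$

Summing with (10) over all stages, the solver makes $O((1/\alpha+N\log q)\log q)$ queries, and

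$$\sum_i\Delta(x_i)=O\left(B\,(1/\alpha+N\log q+\alpha^2q\log q)\log q\right).$$

The choice $\alpha=\frac12q^{-1/3}$ proves the lemma. □

### 3.3. Proof of Lemma 3.3

We use a standard form of Nesterov's method [15, 17]. Let $\alpha=1/(2\sqrt q)$, $m=\lceil12/\alpha\rceil$ and $w_0=z_0=x_0$. For $i=0,\dots,m-1$, query $x_i=(1-\alpha)w_i+\alpha z_i$ and set

$$z_{i+1}=\arg\min_{u\in X}\left\{(1-\alpha)\frac\mu4\|u-z_i\|^2-\alpha\psi_i(u)\right\},\qquad w_{i+1}=(1-\alpha)w_i+\alpha z_{i+1}.$$

Smoothness, convexity and (2) give

$$\Delta(w_{i+1})\le(1-\alpha)\Delta(w_i)+\alpha\left(\Delta(x_i)-\psi_i(z_{i+1})+\xi\right)+\frac\mu8\|z_{i+1}-z_i\|^2 .$$

Let $P_i(u)=\Delta(w_i)+\frac\mu4\|u-z_i\|^2$. The objective defining $z_{i+1}$ is $\mu/2$-strongly convex, so for all $u\in X$,

$$P_{i+1}(u)\le(1-\alpha)P_i(u)+\alpha\left(\Delta(x_i)-\psi_i(u)+\xi\right). \tag{11}$$

At $u=p$, (2) and (11) yield $P_i(p)\le2(1-\alpha)^i\Gamma+2\xi$.

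For $i\ge1$ we have $x_i-w_i=\alpha(z_i-w_i)=(1-\alpha)(w_i-w_{i-1})$. By Fact 2,

$$\langle\nabla F(p),x_i-w_i\rangle\le\Delta(w_i),\qquad \langle\nabla F(w_i)-\nabla F(p),x_i-w_i\rangle\le\Delta(w_i)+\frac{q\mu}2\|x_i-w_i\|^2 .$$

Smoothness at $w_i$ then gives

$$\Delta(x_i)\le3\Delta(w_i)+\frac\mu4\|z_i-w_i\|^2\le4P_i(p)\le8(1-\alpha)^i\Gamma+8\xi,$$

which also holds for $i=0$.

Finally, (3) gives $P_0(u^*)\le2(\Gamma+\rho+\xi)$. Unrolling (11) at $u^*$, with $\beta=(1-\alpha)^m\le e^{-12}$, we get

$$0\le2\beta(\Gamma+\rho+\xi)+16\alpha m\beta\,\Gamma+(1-\beta)(9\xi-\rho).$$

Since $\alpha m\le12.5$, this implies $\rho\le\Gamma/100+10\xi$. The solver therefore has cost $8m=O(\sqrt q)$. □

### 3.4. One Gradient versus Two Gradients

Suppose that in each round the player may also see $\nabla f^t$ at one more point of $X$, without suffering the loss there.

**Corollary 3.1.** *In this model, a $(D,S)$-regret of $O(N^{3/2}\sqrt{DS}\log^3\kappa)$ can be achieved.*

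*Proof.* Play $\bar x_k$ throughout block $k$, and use the extra gradient for Steps 2b and 2c. The first part of the regret in Subsection 3.1 vanishes, so no bound on $\sum_i\Delta(x_i)$ is needed. Cautious-Cut with $\alpha=1/2$ reaches the required residual with $O(N\log^2q)$ queries. We may thus take $W=O(N\log^2\kappa)$ and $\mu=\sqrt{WD/S}$. □

For fixed $N$, the next section shows that one gradient per round is worse by a factor of $\kappa^{3/14}$, up to logarithms.

## 4. Regret Lower Bound

Spreading a change over $J$ rounds divides its deviation by $J$. Over a long horizon, the adversary can therefore redraw the losses again and again at almost no cost. We first describe what it draws.

A *maze* is a random pair $(Q,\pi)$, where $Q\ge0$ is convex and $L/2$-smooth on $\mathbb R^N$, and

$$Q(0)=Q(\pi)=0,\qquad \|\pi\|\le1/2,\qquad \pi(1)\ge0,\qquad \mathbb E\,\pi(1)=1/4 .$$

An *explorer* is a randomized algorithm that makes a fixed finite number of adaptive queries in $X$ to $(Q,\nabla Q)$. Given $\lambda>0$, it pays $Q(x)+\lambda\|x\|^2$ for a query $x$. The query *succeeds* if $Q(x)\le\lambda$ and $x(1)>\pi(1)/2$.

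For an integer $m\ge1$, the maze is *$(\lambda,m)$-hard* if every explorer that makes a successful query with probability at least $1/10$ pays at least $9\lambda m$ in expectation.

**Theorem 4.1.** *If $T\ge25S\kappa$, every randomized algorithm has $(D,S)$-regret $\Omega(\tau^{3/2}\sqrt{DS})$, even if it also observes the values $f^t(x^t)$.*

*Proof.* We rely on three lemmas, proved in Subsections 4.1–4.3. In them, $c\in(0,1/4]$ is a small absolute constant.

**Lemma 4.1.** *Let $m\le\kappa$ and $\lambda=\sqrt{mD/(20S)}\le L/4$. If a $(\lambda,m)$-hard maze exists and $T\ge25S\kappa$, then every algorithm has $(D,S)$-regret $\Omega(m^{3/2}\sqrt{DS})$.*

**Lemma 4.2.** *If $\lambda\le cL/m^3$, a $(\lambda,m)$-hard maze exists in every dimension.*

**Lemma 4.3.** *If $\lambda\le cL/m^2$ and $m\le cN$, a $(\lambda,m)$-hard maze exists.*

Let $m=\lfloor c\tau\rfloor$. If $m=0$, then $\tau=O(1)$ and linear losses suffice. Use $\pm\frac12\sqrt{D/S}\,x(1)$ with independent uniform signs for $\lfloor S\rfloor$ rounds, followed by zero losses. The player's expected loss is zero. Offline strategies with first coordinate $\mp1/2$ have total loss $-\Omega(\sqrt{DS})$, and both budgets are respected.

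If $m\ge1$, then $\kappa\ge4$, so $\kappa\le2L^2S/D$ and $\lambda\le L\sqrt{m/\kappa}$. When $\tau=\kappa^{1/7}$, we have $\lambda m^3/L\le\sqrt{m^7/\kappa}\le c$, and Lemma 4.2 applies. Otherwise $\tau=\min\{N,\kappa^{1/5}\}$, so $m\le cN$ and $\lambda m^2/L\le\sqrt{m^5/\kappa}\le c$, and Lemma 4.3 applies. In both cases Lemma 4.1 completes the proof. □

### 4.1. Proof of Lemma 4.1

Let $J=\lceil6\kappa\rceil$ and $E(x)=(L/4+\lambda)\|x\|^2$. Since $Q$ is $L/2$-smooth with minimum $Q(0)=0$, we have $E(x)\ge Q(x)+\lambda\|x\|^2$.

Write $f\xrightarrow{r}f'$ for $r$ rounds with losses $f+\frac ir(f'-f)$, $i=1,\dots,r$. The adversary begins with $0\xrightarrow{J}E$. It then runs $\lfloor S\rfloor$ episodes, each with an independent maze:

$$E\xrightarrow{J}Q+\lambda\|x\|^2\xrightarrow{m}Q\xrightarrow{m}Q-\lambda x(1)\xrightarrow{m}Q\xrightarrow{m}Q+\lambda\|x\|^2\xrightarrow{J}E .$$

This takes at most $25S\kappa$ rounds, and any remaining losses equal $E$. All losses are convex and $L$-smooth, with gradients of norm at most $L$ on $X$. Their deviation is at most $S(3L^2/J+10\lambda^2/m)\le D$.

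In the middle $2m$ rounds of an episode the loss is $Q-\lambda_tx(1)$, where $0\le\lambda_t\le\lambda$ and $\sum_t\lambda_t=\lambda m$. The offline algorithm plays $\pi$ in these rounds. In all other rounds it plays $0$, which minimizes the loss. Its path length is at most $S$.

Condition on the history before an episode. The feedback in each round can be computed from one query to $(Q,\nabla Q)$ at the point played, so the player acts as an explorer. Let $P$ be its probability of making a successful query.

Suppose $P\ge1/10$. In the $2J$ outer rounds the regret is at least the explorer's payment. In each of the other $4m$ rounds it is at least the payment minus $2\lambda$. The expected regret of the episode is thus at least $9\lambda m-8\lambda m=\lambda m$.

Suppose $P<1/10$. A middle round has regret $Q(x)+\lambda_t(\pi(1)-x(1))$. This is at least $\lambda_t\pi(1)/2$ if $x$ does not succeed, and it is always at least $\lambda_t(\pi(1)/2-1)$. The expected regret of the episode is thus at least $\lambda m(1/8-1/10)$.

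Summing over episodes gives expected regret $\Omega(S\lambda m)=\Omega(m^{3/2}\sqrt{DS})$. Some fixed choice of the mazes attains this bound. □

### 4.2. Proof of Lemma 4.2

We use a single wall at an unknown position. Small steps towards it waste time, and large steps run into it. Draw $b$ uniformly from $[0,1/2]$, and let

$$Q(x)=\frac L4\max\{0,x(1)-b\}^2,\qquad \pi=(b,0,\dots,0).$$

Fix the explorer's random seed, and let $z_1,z_2,\dots$ be the first coordinates of its queries when every answer is zero. The actual run agrees with this one up to and including the first query with $z_i>b$.

Let $a=1/160$. If all $z_i\le2a$, then success requires $b<4a$, which has probability $1/20$. So if the overall success probability is at least $1/10$, then with probability at least $1/20$ over the seed there is a first index $i^*$ with $z_{i^*}>2a$. Fix such a seed. Divide $(a,2a]$ into $k$ equal half-open cells, and call a cell *visited* if it contains some $z_i$ with $i<i^*$.

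If at least $k/2$ cells are visited, the explorer pays at least $\lambda a^2k/2$ whenever $b>2a$. This event has probability more than $1/2$.

Otherwise, with probability at least $a/2$, the point $b$ lies in the left half of an unvisited cell. The first query beyond $b$ then exceeds it by at least $a/(2k)$ and costs at least $La^2/(16k^2)$.

The expected payment is therefore $\Omega(\min\{\lambda k,L/k^2\})$ for every integer $k\ge1$. Take $k=Cm$ for a large integer constant $C$. If $c\le C^{-3}$, the minimum equals $\lambda k$, and the payment is at least $9\lambda m$. □

### 4.3. Proof of Lemma 4.3

We now use many walls, arranged so that a query discovers only a constant number of them on average. Let $d=Cm$ for a large integer constant $C$. For small $c$ we have $d+1\le N$.

For $j\in\{2,\dots,d+1\}$, $s\in\{-1,1\}$ and $l\in\{1,\dots,d\}$, define the *candidate*

$$A_{j,s,l}(x)=x(1)+s\sqrt d\,x(j)-\frac1{32}\left(1+\frac ld\right).$$

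Independently for each $j$, with probability $1/2$ mark one of its $2d$ candidates uniformly at random, and otherwise mark none. The *public* functions are $0$ and all $s\sqrt d\,x(j)-x(1)$. Let $U$ be the maximum of the public functions and the marked candidates, and set

$$Q(x)=\min_{v\in\mathbb R^N}\left\{\beta U(v)+\frac L4\|v-x\|^2\right\},\qquad \beta=\frac L{512d^2},\qquad \zeta=\frac1{64d}.$$

This Moreau envelope is convex and $L/2$-smooth, with $0\le Q\le\beta U$. For small $c$ we have $\lambda\le\beta/32$.

Let $\pi(1)=1/4$. Let $\pi(j)=-s/(4\sqrt d)$ if coordinate $j$ has a mark of sign $s$, and let all other coordinates be zero. Then $\|\pi\|\le1/2$ and $U(0)=U(\pi)=0$, so $(Q,\pi)$ is a maze.

*Locality.* Every affine piece of $U$ is $\sqrt{2d}$-Lipschitz. The minimizer $v$ is therefore within distance $2\beta\sqrt{2d}/L$ of $x$, and over this distance each piece changes by at most $\zeta/2$. In particular,

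$$Q(x)\ge\beta\left(U(x)-\zeta/2\right). \tag{12}$$

Moreover, $Q(x)$ and $\nabla Q(x)=\frac L2(x-v)$ are determined by the pieces whose value at $x$ is at least $U(x)-\zeta$. To see this, delete the other pieces. The new minimizer obeys the same distance bound, so the deleted pieces lie below the maximum there. It is thus also the minimizer of the original problem.

*Simulating a query.* To answer $x$, inspect the candidates in decreasing order of their values at $x$, learning whether each is marked. Stop before the first candidate that is more than $\zeta$ below a public function or a marked candidate met in this scan. All candidates of value at least $U(x)-\zeta$ are inspected, so the scan determines the answer.

Call an inspection *fresh* if the candidate has never been inspected and no mark has yet been found for its coordinate. If $r<2d$ candidates of that coordinate were inspected earlier, a fresh inspection finds a mark with conditional probability

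$$\frac1{4d-r}\in\left[\frac1{4d},\frac1{2d}\right]. \tag{13}$$

Let $M$ be the number of marks found, $I$ the number of fresh inspections, and $K$ the number of queries with $x(1)>1/64$. By (13), $\mathbb EI\le4d\,\mathbb EM$.

If $x(1)\le1/64$, every candidate is at least $2\zeta$ below a public function, so nothing is inspected. In any other query, at most $2d$ candidates are inspected after the first marked one, because candidates with the same $(j,s)$ are at least $2\zeta$ apart. By (13), such a query finds at most two new marks in conditional expectation. Hence $\mathbb EM\le2\,\mathbb EK$.

*The cost of success.* If $x$ succeeds, then $x(1)>1/8$, and (12) gives $U(x)<1/16$. For each $j$, choose $s$ with $s\,x(j)\ge0$. All $d$ candidates $A_{j,s,l}$ then exceed $1/16$ at $x$, so they are all inspected. Each coordinate has therefore either had its mark found or received at least $d$ fresh inspections, which means $M+I/d\ge d$.

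If the success probability is at least $1/10$, it follows that

$$\frac d{10}\le\mathbb EM+\frac{\mathbb EI}d\le5\,\mathbb EM\le10\,\mathbb EK .$$

Each query counted by $K$ costs at least $\lambda/4096$. The expected payment is thus at least $\lambda d/409600$, which is at least $9\lambda m$ for large $C$. □
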